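\documentclass[11pt]{article}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{reminder}[1]{\smallskip\noindent{\bf Reminder of #1 }\em}{\smallskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}

\title{Following the Leader in Unconstrained Submodular Maximization:\\
Optimal Algorithms and Truthful Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roughgarden and Wang showed that the optimal offline ratio of $\frac12$ for
\emph{unconstrained submodular maximization (USM)} can be attained online. Their
algorithm departs from the standard recipe of online learning, which is to follow a
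regularized or perturbed leader. We prove that it has to, and we determine what the recipe
costs. Their analysis covers every submodular function that is nonnegative on the empty set
and on the whole universe. For this class, in the value oracle model, the best ratio of an
efficient leader algorithm is exactly $3-2\sqrt2$. The same constant is the best ratio of
an efficient \emph{truthful-in-expectation mechanism}. For two-player submodular welfare
objectives both thresholds are exactly $2-\sqrt2$, against $\frac34$ for unrestricted
algorithms. For functions that are nonnegative everywhere we place both between $0.276$ and
$0.319$, strictly between the $\frac14$ of a random set and the unrestricted $\frac12$.

The positive results come from a counterpart of the Lov\'asz extension for maximization: an
explicit rounding scheme under which the expected value of \emph{every} submodular function
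is concave. The negative results are unconditional and hold against $2^{o(n)}$ queries.
\end{abstract}

\section{Introduction}

\emph{Online learning} and \emph{mechanism design} both rely on a general recipe that calls
for exact optimization. We ask how well these recipes can do in submodular maximization,
where only approximate optimization is available.

\paragraph{Submodular maximization.}
A function $f:2^{[n]}\to\RR$ is \emph{submodular} if
$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. Functions are given by value oracles.
We write $\|f\|=\max_S|f(S)|$, and $f(p)=\E_{S\sim p}f(S)$ for a distribution $p$. We
consider unconstrained submodular maximization (USM) over three classes.
\begin{itemize}
\item $\cS$ (\emph{signed}): submodular functions with $f(\emptyset)\ge0$ and $f([n])\ge0$.
\item $\cN$ (\emph{nonnegative}): submodular functions with $f\ge0$ everywhere.
\item $\cW$ (\emph{two-player welfare}): functions $f(S)=g_1(S)+g_2([n]\setminus S)$, where
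$g_1,g_2$ are monotone, submodular and zero on $\emptyset$.
\end{itemize}
The double greedy algorithm of \citet{BFNS15} has expected value at least
\begin{equation}\label{eq:dg}
\tfrac12\max_S f(S)+\tfrac14 f(\emptyset)+\tfrac14 f([n]).
\end{equation}
This gives ratio $\frac12$ on $\cS$ and $\cN$, and $\frac34$ on $\cW$. With polynomially
many queries these ratios are optimal \citep{FMV11,MSV08}.

\paragraph{Following the leader.}
In online USM, an algorithm picks a distribution $p^t$ over sets in each round
$t=1,\dots,T$, and then receives a function $f^t$ with $\|f^t\|\le1$. Its
\emph{$\alpha$-regret} is $\alpha\max_S\sum_tf^t(S)-\sum_tf^t(p^t)$. An \emph{efficient
no-$\alpha$-regret} algorithm has expected running time $\mathrm{poly}(n,T)$ and expected
$\alpha$-regret at most $\mathrm{poly}(n)\,T^c$ for some $c<1$. \citet{RW18} gave such an
algorithm for $\cN$ with $\alpha=\frac12$. Their proof in fact establishes the online form
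of \eqref{eq:dg}, so it matches the offline ratio on all three classes.

We call an online algorithm a \emph{leader algorithm} if
\[
p^t\in\arg\max_p\ \Big[\sum_{\tau<t}f^\tau(p)-r_t(p)\Big],
\]
where the regularizers $r_t$ do not depend on the input. They are otherwise arbitrary. They
may be random, may depend on $n$ and $T$, and may equal $+\infty$ outside any chosen range
of distributions. Multiplicative Weights and Follow the Perturbed Leader are of this form,
over any pool of randomized experts. Roughgarden and Wang observed that reductions based on
an exact best response are unavailable for USM, and instead built their algorithm from $n$
interacting subroutines. This leaves open whether a well-chosen range and regularizer would
make exact optimization tractable and still give the optimal ratio.

\paragraph{Truthful mechanisms.}
Now suppose that $k$ agents hold private valuations $v_1,\dots,v_k$ from the class, with
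$\|v_i\|\le1$. A mechanism chooses one set $S$ and charges payments. Its \emph{welfare} is
$\sum_iv_i(S)$, and OPT is the largest possible welfare. The mechanism is \emph{truthful in
expectation} if a true report maximizes each agent's expected value minus expected payment,
whatever the others report. Each agent then receives an exact maximizer of her value minus
a price, so prices play the role of the regularizer. The two settings thus raise one
question:
\begin{itemize}
\item[] \emph{What is the best ratio for USM that an efficient leader algorithm, or an
efficient truthful mechanism, can achieve?}
\end{itemize}
To our knowledge, nothing better than a uniformly random set was known in either setting,
and the unrestricted ratios had not been ruled out. Our answer is in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
Class & Random set & Leader or truthful (this paper) & Unrestricted\\\hline
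$\cS$ & $0$ & $3-2\sqrt2\approx0.172$ & $1/2$\\
$\cW$ & $1/2$ & $2-\sqrt2\approx0.586$ & $3/4$\\
$\cN$ & $1/4$ & between $0.276$ and $0.319$ & $1/2$
\end{tabular}
\caption{Approximation ratios with polynomially many value queries.}\label{tab}
\end{table}

\begin{theorem}\label{thm:main}
Let $\alpha_-=\alpha_+=3-2\sqrt2$ for $\cS$, let $\alpha_-=\alpha_+=2-\sqrt2$ for $\cW$,
and let $\alpha_-=0.276$ and $\alpha_+=0.319$ for $\cN$. For each class:
\begin{enumerate}
\item[(a)] There is an efficient leader algorithm with $\alpha_-$-regret
$O(\sqrt{nT\log(nT)})$. For every $\eps>0$ there is a truthful-in-expectation mechanism with
expected running time $\mathrm{poly}(n,k,1/\eps)$ and expected welfare at least
$\alpha_-\mathrm{OPT}-\eps$.
\item[(b)] For constant $\alpha>\alpha_+$, there is no efficient no-$\alpha$-regret leader
algorithm. Even for one agent, no truthful-in-expectation mechanism with $2^{o(n)}$
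expected queries guarantees expected welfare $\alpha\,\mathrm{OPT}-n^{-3}$.
\end{enumerate}
\end{theorem}

Truthfulness in (a) is exact.\footnote{In running times, arithmetic on reals, $\exp$, $\ln$
and drawing a uniform real have unit cost. The lower bounds count only queries.}
The mechanism needs only that each $v_i$ is submodular and that their sum is in the class.
It therefore applies to combinatorial auctions with two monotone submodular bidders, where
it has ratio $2-\sqrt2$. We know of no earlier truthful mechanism that beats $\frac12$ there
with polynomially many value queries. Our lower bound shows that $2-\sqrt2$ is optimal among
auctions that allocate every item and maximize welfare over a fixed range of distributions.
We do not prove optimality among all two-bidder auctions, and we do not determine the exact
constant for $\cN$.

\subsection{Related Work}

\citet{HLS20} improved the $\frac12$-regret for online USM to $O(\sqrt{nT})$, and
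\citet{N+21} extended the subroutine approach to other greedy algorithms. These algorithms
learn from surrogate rewards that depend on their own past decisions, which is how they
avoid our lower bound. For submodular \emph{minimization}, the convexity of the extension of
\citet{L83} makes the standard tools sufficient \citep{HK12}. When computation is ignored,
regularization is known to be nearly optimal in broad classes of online problems
\citep{SST11}.

\citet{DD09} studied mechanisms that optimize exactly over a range of distributions.
\citet{DRY11} proposed building the range from a rounding scheme whose expected value is
concave. Their Poisson rounding is concave for sums of matroid rank functions, but not for
all submodular functions. Our positive result follows their paradigm with a new scheme.

\citet{D11} proved lower bounds for universally truthful submodular auctions by analyzing
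the menu offered to one bidder. The closest work to our negative result is that of
\citet{DV11}. They showed that truthfulness in expectation costs a polynomial factor for
auctions with many bidders and for public projects with a cardinality constraint. We take
from them the idea of applying a symmetry argument repeatedly to one menu.
Lemma~\ref{lem:hide} uses the smoothing construction of \citet{V13}.

That the Gibbs distribution can be made truthful is due to \citet{HuK12}. \citet{DHKN17}
used Bernoulli factories to obtain exact incentive guarantees from samples. Our
implementation combines these ideas with known sampling results.

\subsection{Our Techniques}

The multilinear extension of a submodular function is convex in the direction that raises
one coordinate and lowers another. We cancel this convexity with a random threshold that all
elements share, as in the Lov\'asz extension. Each element responds to its coordinate only
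while the threshold is inside a window, and the window moves with the coordinate. The
resulting Hessian is diagonally dominant (Theorem~\ref{thm:concave}). The cost is that an
element's probability of being chosen varies over an interval of length only $3-2\sqrt2$.

The lower bound shows that this cost is unavoidable. It has two phases. The first
(Theorem~\ref{thm:chain}) reduces the problem to a question about random vectors. Suppose a
menu contains a lottery that treats two blocks of elements differently. An algorithm that
cannot tell the blocks apart must still match the value of this lottery, so the menu
contains an equally good lottery that treats them alike. Iterating and averaging produces a
\emph{chain} of random variables that interpolates between unwanted and wanted elements.

The second phase (Theorem~\ref{thm:bound}) lets the length of the chain grow. The limit
satisfies a family of second-order differential inequalities, each of which factors into two
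directional derivatives. The slopes of the two directions have ratio $3-2\sqrt2$, and
integrating along one line gives the tight bound.

\subsection{Organization}

Section~\ref{s:upper} gives the rounding scheme and proves Theorem~\ref{thm:main}(a).
Section~\ref{s:framework} reduces part (b) to the chain subproblem, and
Section~\ref{s:bound} bounds the value of a chain. Appendix~\ref{a:sample} contains the
sampler, and Appendix~\ref{a:nonneg} completes the bound for $\cN$. Throughout,
\[
\omega=\sqrt2-1,\qquad \gamma=\omega^2=1-2\omega=3-2\sqrt2 .
\]

\section{A Concave Rounding Scheme}\label{s:upper}

For $y\in[0,1-\omega]$ and $\theta\in[0,\sqrt2]$, define
\[
\varphi(y,\theta)=
\begin{cases}
\theta & \text{if }\theta\le y,\\
(\theta+y)/2 & \text{if } y\le\theta\le y+2\omega,\\
\theta-\omega & \text{if }\theta\ge y+2\omega .
\end{cases}
\]
This function is continuous, nondecreasing in both arguments, and takes values in $[0,1]$.

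\begin{algorithm}[h]
\caption{Window Rounding.}\label{alg:round}
\KwIn{a point $y\in[0,1-\omega]^n$ and a fixed parameter $\rho\in(0,1]$}
Draw $\theta$ uniformly from $[0,\sqrt2]$.\\
Put each $i$ in $S$ independently with probability
$\frac12+\rho\,(\varphi(y_i,\theta)-\frac12)$.
\end{algorithm}

Let $G_f(y)=\E f(S)$ for the output $S$ of Algorithm~\ref{alg:round}. We use $\rho=1$ for
$\cS$ and $\cW$, and $\rho=\frac35$ for $\cN$.

\begin{theorem}\label{thm:concave}
For every submodular $f$, the function $G_f$ is concave, and
$|\partial G_f/\partial y_i|\le\|f\|$ for all $i$.
\end{theorem}

\begin{proof}
Let $F(z)$ be the expected value of $f$ when each $i$ is chosen independently with
probability $\frac12+\rho(z_i-\frac12)$. Its partial derivatives satisfy $|F_i|\le2\|f\|$,
and $F_{ij}\le0$ by submodularity. Let $W_i=[y_i,y_i+2\omega]$. Below, derivatives of $F$
are evaluated at $(\varphi(y_j,\theta))_j$. We have
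\[
\sqrt2\,\frac{\partial G_f}{\partial y_i}=\frac12\int_{W_i}F_i\,d\theta ,
\]
which gives the bound on the derivative.

Now move $y$ in a direction $v$. In the $i$th integral substitute $\theta=y_i+u$, with
$u\in[0,2\omega]$. For fixed $u$, the $j$th argument of $F_i$ changes at rate $(v_i+v_j)/2$
if $\theta$ is inside $W_j$, and at rate $v_i$ if $\theta$ is outside. The integrand is
Lipschitz, and is differentiable except at finitely many $u$, so we may differentiate under
the integral. This gives
\begin{align*}
\sqrt2\,\frac{d^2}{ds^2}G_f(y+sv)\Big|_{s=0}
&=\frac12\sum_{i,j}v_i\left[\frac{v_i+v_j}2\int_{W_i\cap W_j}F_{ij}
+v_i\int_{W_i\setminus W_j}F_{ij}\right]\\
&=\frac18\sum_{i,j}(v_i+v_j)^2\int_{W_i\cap W_j}F_{ij}
+\frac12\sum_{i,j}v_i^2\int_{W_i\setminus W_j}F_{ij}\ \le\ 0 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:ratio}
For $f$ in each of the three classes, $\max_yG_f(y)\ge\alpha_-\max_Sf(S)$.
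\end{lemma}

\begin{proof}
Fix $S$, with complement $\bar S$. Choose elements independently, with probability $a$ in
$S$ and $b$ in $\bar S$. The sampling lemma of \citet{FMV11} says that the expected value of
any submodular $f$ is at least
\begin{equation}\label{eq:fmv}
a(1-b)f(S)+ab\,f([n])+(1-a)(1-b)f(\emptyset)+(1-a)b\,f(\bar S).
\end{equation}
Since $f(\bar S)\ge f(\emptyset)+f([n])-f(S)$, this is at least
$(a-b)f(S)+bf([n])+(1-a)f(\emptyset)$.

Take $y=(1-\omega)\mathbf 1_S$, and let $A=\varphi(1-\omega,\theta)$ and
$B=\varphi(0,\theta)$. Integration gives $\E A=1-\omega$, $\E B=\omega$ and
\[
\E[AB]=\frac1{\sqrt2}\left[\int_0^{1-\omega}\!\frac{\theta^2}2
+\int_{1-\omega}^{2\omega}\!\frac{\theta(\theta+1-\omega)}4
+\int_{2\omega}^{\sqrt2}\!\frac{(\theta+1-\omega)(\theta-\omega)}2\right]
=\frac14+\frac\omega6 .
\]
For $\rho=1$ we obtain the following analogue of \eqref{eq:dg}:
\[
G_f(y)\ge\gamma f(S)+\omega f(\emptyset)+\omega f([n]).
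\]
This settles $\cS$. In $\cW$ we have $f(\emptyset)+f([n])\ge f(S)$, and
$\gamma+\omega=2-\sqrt2$. For $\cN$, keep only the first term of \eqref{eq:fmv}. Its
expected coefficient is $\frac14+\rho\gamma/2-\rho^2\omega/6$, which exceeds $0.276$ at
$\rho=\frac35$.
\end{proof}

Cut the box $[0,1-\omega]^n$ into $N^n$ equal cubes, where $N\ge2$, and let $\Omega$ be the
set of their centers. Concavity lets us sample exactly from a Gibbs distribution on
$\Omega$. The proof is in Appendix~\ref{a:sample}.

\begin{lemma}\label{lem:sample}
Given a submodular $f$ with $\|f\|\le N/n$, one can draw $y\in\Omega$ with probability
exactly proportional to $\exp(G_f(y))$ in expected time $\mathrm{poly}(n,N)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $\eta>0$, let $p(f)$ be the law of the set obtained by drawing $y\in\Omega$ with
probability proportional to $\exp(\eta G_f(y))$ and rounding it. This Gibbs distribution
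maximizes $\E_\nu G_f+\mathrm{Ent}(\nu)/\eta$ over distributions $\nu$ on $\Omega$, where
$\mathrm{Ent}$ is entropy. Hence $p(f)$ maximizes $f(p)-r(p)$, where $r(p)$ is the least
value of $-\mathrm{Ent}(\nu)/\eta$ over those $\nu$ that induce $p$, and is $+\infty$ if
there are none.

\emph{The online algorithm} plays $p(\sum_{\tau<t}f^\tau)$, with $N=2nT$ and
$\eta=\min\{1,\sqrt{n\ln N/T}\}$. It is a leader algorithm, and it is efficient by
Lemma~\ref{lem:sample}. Since $G_f$ is linear in $f$, it is Multiplicative Weights over the
$N^n$ experts in $\Omega$, and its regret against them is $O(\sqrt{Tn\ln N})$. Restricting
to $\Omega$ loses at most $n/N$ per round. Now apply Lemma~\ref{lem:ratio} to $\sum_tf^t$.

\emph{The mechanism} draws $S\sim p(\sum_iu_i)$ on reports $u_1,\dots,u_k$. Choose $\eta$
and $N$ of size $\mathrm{poly}(n,k,1/\eps)$ with $N\ge nk\eta$ and
$(n\ln N)/\eta+nk/N\le\eps$. The welfare bound follows from Lemma~\ref{lem:ratio} and
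$0\le\mathrm{Ent}\le n\ln N$.

For the payments, let $\Phi(f)=\eta^{-1}\ln\sum_{y\in\Omega}\exp(\eta G_f(y))$. This function
is convex, with gradient $p(f)$. Fix agent $i$ and let $g=\sum_{j\ne i}u_j$. Draw $s$
uniformly from $[0,1]$, draw $S'\sim p(g+su_i)$, and charge her $u_i(S)-u_i(S')$. Since
$\E u_i(S')=\Phi(g+u_i)-\Phi(g)$, her expected utility is
\[
(v_i-u_i)\big(p(g+u_i)\big)+\Phi(g+u_i)-\Phi(g)\ \le\ \Phi(g+v_i)-\Phi(g),
\]
with equality when $u_i=v_i$. So the mechanism is truthful in expectation. Convexity also
shows that expected payments are nonnegative.
\end{proof}

\section{A Lower Bound Framework}\label{s:framework}

Fix a class $\cC\in\{\cS,\cW,\cN\}$. A \emph{menu algorithm} receives $f\in\cC$ with
$\|f\|\le1$ and outputs a set with law $p(f)$. We require that there are prices
$\pi(f)\in\RR$ with
\begin{equation}\label{eq:menu}
f(p(f))-\pi(f)\ \ge\ f(p(g))-\pi(g)\qquad\text{for all inputs } f,g .
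\end{equation}
The algorithm does not have to compute the prices. Exact optimization over a fixed range of
distributions is the case $\pi=0$.

The \emph{bias} of a set $S$ on a block $B\subseteq[n]$ is $2|S\cap B|/|B|-1$. The
\emph{target instance} is $f_0(S)=h_\cC(a,b)$, where $a$ and $b$ are the biases of $S$ on two
uniformly random disjoint blocks of size $\lfloor n/3\rfloor$, and
\[
h_\cS(a,b)=\frac{a-b}2,\qquad h_\cW(a,b)=\frac12+\frac{a-b}4,\qquad
h_\cN(a,b)=\frac{(1+a)(1-b)}4 .
\]
In each case $f_0\in\cC$ and $\max f_0=\|f_0\|=1$. The \emph{score} of a menu algorithm is
$\E f_0(p(n^{-2}f_0))$. The target instance is easy to optimize. We will show that a menu
that contains a good lottery for it is hard to optimize over on other inputs.

\subsection{The Chain Subproblem}

A \emph{test} is a continuous function $h:\RR^2\to\RR$ with $h_{aa},h_{ab},h_{bb}\le0$ in
the sense of distributions. The three functions $h_\cC$ are tests. A \emph{$K$-chain} is a
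random vector $(Z_{-K},\dots,Z_K)$ with entries in $[-1,1]$ such that
\begin{equation}\label{eq:chain}
2\,\E h(Z_j,Z_k)\ \ge\ \E h(Z_{j+1},Z_{k-1})+\E h(Z_{j-1},Z_{k+1})
\end{equation}
for every test $h$ and all $|j|,|k|<K$, including $j=k$. Its \emph{value} is
$\E h_\cC(Z_K,Z_{-K})$.

\begin{theorem}\label{thm:chain}
Suppose that for infinitely many $n$ there is a menu algorithm with $2^{o(n)}$ expected
queries and score at least $\alpha-o(1)$. Then for every $K$ there is a $K$-chain of value at
least $\alpha$.
\end{theorem}

We first normalize the algorithm. By running it on a randomly permuted universe and averaging
the prices, we may assume that it commutes with permutations. We may also assume
$\pi(0)=0$. Applying \eqref{eq:menu} to $0$ and $g$ in both orders then gives
$0\le\pi(g)\le2\|g\|$. Let $\cM$ be the closed convex hull of the pairs $(p(g),\pi(g))$. It is
compact and invariant under permutations. With $\sigma=n^{-3/2}$, define
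\[
V(f)=\max_{(p,\pi)\in\cM}\ \big[f(p)-\pi/\sigma\big].
\]
This functional is permutation invariant, and $|V(f)-V(f')|\le\|f-f'\|$.

The algorithm gives access to $V$. Let $f$ be submodular with $\|f\|\le M$ for a constant $M$,
and put $g=\sigma(f+3Mn)$. With $\ell=3M+f(\emptyset)/n\ge2M$, we have
\[
f(S)+3Mn=\big[f(S)-f(\emptyset)+\ell|S|\big]+\ell\,|[n]\setminus S| .
\]
So $g\in\cW\subseteq\cC$, and $\|g\|\le1$ for large $n$.\footnote{The second summand depends
only on $f(\emptyset)$. The proof is therefore unchanged if an input from $\cW$ is given by
separate oracles for $g_1$ and $g_2$, as in an auction.} The convex function
$s\mapsto\max_\cM[s\,g(p)-\pi]$ vanishes at $0$. By \eqref{eq:menu}, it has subgradient
$g(p(sg))$ at each $s\in[0,1]$. Integrating gives
\begin{equation}\label{eq:envelope}
V(f)=\int_0^1f\big(p(sg)\big)\,ds .
\end{equation}

\begin{lemma}\label{lem:hide}
Fix $d$ and $M$. Let $\Gamma:[-1,1]^d\times[-1,1]^d\to[-M,M]$ be smooth, with all second
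partial derivatives in $[-M,0]$ and with $\Gamma(a,b)=\Gamma(b,a)$. Let $a_k$ and $b_k$ be the
biases of $S$ on blocks $B_k^+$ and $B_k^-$, where the $2d$ blocks are disjoint and have equal
size $\Omega(n)$. Let $c=(a+b)/2$, $f(S)=\Gamma(a,b)$ and $\bar f(S)=\Gamma(c,c)$. Then
$V(\bar f)\ge V(f)-o(1)$, uniformly in $\Gamma$.
\end{lemma}

\begin{proof}
Fix $\eps>0$. For some $\delta>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on
$[0,\delta]$, is $1$ on $[\eps,\infty)$, and satisfies $|s\chi'(s)|,|s^2\chi''(s)|\le\eps$. A
slowly varying function of $\ln s$ will do. Put $s=\|a-b\|_2$ and
$\Delta=\Gamma(a,b)-\Gamma(c,c)$. By the symmetry of $\Gamma$, both $\Delta$ and its gradient
vanish when $a=b$. So $\Delta=O(s^2)$ and $\nabla\Delta=O(s)$. Define
\[
\Gamma_0=\Gamma(c,c)-C\eps\Big(\sum_kc_k\Big)^2,\qquad \Gamma_1=\Gamma_0+\chi(s)\Delta .
\]
Each second partial derivative of $\Gamma(c,c)+\chi\Delta$ is a convex combination of those of
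$\Gamma(c,c)$ and $\Gamma(a,b)$, plus $O(\eps)$. For a large enough $C=C(d,M)$, all second
partial derivatives of $\Gamma_0$ and $\Gamma_1$ are therefore nonpositive. The corresponding
set functions $e_0$ and $e_1$ are submodular. They are within $O(\eps)$ of $\bar f$ and $f$
respectively, and they agree on every set with $s\le\delta$.

Now choose the bisection of each union $B_k^+\cup B_k^-$ uniformly at random. This changes
neither $e_0$ nor the number $V(e_1)$. By Hoeffding's inequality for sampling without
replacement, a fixed set has $s>\delta$ with probability $e^{-\Omega(n)}$. Consider any run in
\eqref{eq:envelope} for $e_0$. Its queries and its output are independent of the bisections, so
all of them have $s\le\delta$ with probability $1-2^{o(n)}e^{-\Omega(n)}$. On this event, the
run for $e_1$ with the same coins has the same output and the same value. Hence
$V(e_0)=V(e_1)+o(1)$. Since $\eps$ was arbitrary, the lemma follows.
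\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Mollifying a test gives a smooth test, so it is enough to satisfy \eqref{eq:chain} for smooth
tests. The probability measures on $[-1,1]^{2K+1}$ form a compact space, and all the constraints
are closed. It therefore suffices to satisfy any finite set of them, together with the bound on
the value, up to an arbitrarily small error. Fix such a finite set and an integer $R$.

For $r=0,\dots,R$ we construct an entry $(p^r,\pi^r)\in\cM$ with $\pi^r=o(\sigma)$, and disjoint
blocks $B^r_{-K},\dots,B^r_K$ of equal size $\Omega(n)$. Let $Z^r_k$ be the bias of $S\sim p^r$
on $B^r_k$. We may average $p^r$ over permutations within these blocks, which preserves the price
and the law of $Z^r$. The bias on any sub-block of $B_k^r$ of size $\Omega(n)$ is then
$Z^r_k+o(1)$ in probability.

To start, take the entry chosen on input $n^{-2}f_0$. Its price is at most $2n^{-2}=o(\sigma)$,
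and it is invariant under permutations within the two blocks of $f_0$. Place $B^0_K$ and
$B^0_{-K}$ inside those two blocks and the others anywhere else, with a common size divisible by
$2^{R+1}$. Then $\E h_\cC(Z^0_K,Z^0_{-K})\ge\alpha-o(1)$.

Given stage $r$, choose disjoint blocks $B_k^\pm$ of one quarter of the current size. For $|k|<K$
take $B_k^+\subseteq B^r_{k+1}$ and $B_k^-\subseteq B^r_{k-1}$. For $k=\pm K$ take both inside
$B^r_k$. Each old block supplies at most three pieces, so this is possible. Set
$B^{r+1}_k=B_k^+\cup B_k^-$. Consider the following finite list of functions $\Gamma_i(a,b)$:
\begin{itemize}
\item $h(a_j,b_k)+h(b_j,a_k)$, for each chosen constraint $(h,j,k)$;
\item $h_\cC(a_K,b_{-K})+h_\cC(b_K,a_{-K})$;
\item the zero function.
\end{itemize}
Let $f_i$ and $\bar f_i$ be the corresponding set functions from Lemma~\ref{lem:hide}. The lemma
applies to every convex combination of the $\Gamma_i$. So, uniformly over probability vectors
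$\mu$,
\[
\max_{(p,\pi)\in\cM}\ \sum_i\mu_i\big[\bar f_i(p)-\pi/\sigma\big]
\ \ge\ \sum_i\mu_if_i(p^r)-\pi^r/\sigma-o(1).
\]
By the minimax theorem, a single entry $(p^{r+1},\pi^{r+1})$ satisfies
$\bar f_i(p^{r+1})-\pi^{r+1}/\sigma\ge f_i(p^r)-o(1)$ for all $i$. The zero function gives
$\pi^{r+1}=o(\sigma)$. Since prices are nonnegative, the other functions give
\begin{align*}
2\,\E h(Z^{r+1}_j,Z^{r+1}_k)&\ge\E h(Z^r_{j+1},Z^r_{k-1})+\E h(Z^r_{j-1},Z^r_{k+1})-o(1),\\
\E h_\cC(Z^{r+1}_K,Z^{r+1}_{-K})&\ge\E h_\cC(Z^r_K,Z^r_{-K})-o(1).
\end{align*}
The uniform mixture of the laws of $Z^1,\dots,Z^R$ therefore has value at least $\alpha-o(1)$, and
satisfies the chosen constraints up to $O(1/R)+o(1)$. Take $R$ large, and then $n$ large.
\end{proof}

\section{An Optimal Bound for the Chain Subproblem}\label{s:bound}

\begin{theorem}\label{thm:bound}
If for every $K$ there is a $K$-chain of value at least $\alpha$, then $\alpha\le\alpha_+$.
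\end{theorem}

We first pass to a continuous object. A \emph{profile with drift $m$} is a smooth function
$D:[-1,1]\times\RR\to\RR$ such that:
\begin{enumerate}
\item[(P1)] $D_z\le0$, and $D(x,z)=0$ for $z\ge1$;
\item[(P2)] $D(x,z)-D(-x,-z)=mx-z$;
\item[(P3)] $D_{xx}+2cD_{xz}+\frac12c^2D_{zz}\ge0$ for every $c\in\RR$.
\end{enumerate}
Its \emph{spread} is $Q=4\int_0^1D(0,z)\,dz$. Without the factor $\frac12$, property (P3) would be
ordinary convexity.

\begin{lemma}\label{lem:profile}
Under the hypothesis of Theorem~\ref{thm:bound}, for every $\eps>0$ there is a profile with
\[
\alpha-\eps\le m\ \text{ if }\cC=\cS,\qquad
\alpha-\eps\le\frac{1+m}2\ \text{ if }\cC=\cW,\qquad
\alpha-\eps\le\frac{1+2m-Q}4\ \text{ if }\cC=\cN .
\]
\end{lemma}

\begin{proof}
\emph{The limit.} If $(Z_k)_k$ is a chain, then $(-Z_{-k})_k$ is a chain of the same value. Mixing
the two, we may assume that they have the same law. The tests $\pm a$ show that $\E Z_k=m_Kk/K$ for
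some $m_K$. The test $-ab$ shows that the even sequence $\E[Z_kZ_{-k}]$ is convex in $k$, so
$\E[Z_KZ_{-K}]\ge\E Z_0^2$. The value of the chain is thus $m_K$ for $\cS$, is $(1+m_K)/2$ for $\cW$,
and is at most $(1+2m_K-\E Z_0^2)/4$ for $\cN$.

Let $D_K(k/K,z)=\E(Z_k-z)^+$, and interpolate linearly in the first argument $x$. The tests
$-(a-z)^+$ show that $D_K$ is convex in $x$. It is also $1$-Lipschitz and nonincreasing in $z$, and
lies between $0$ and $1+|z|$. Along a subsequence, $m_K\to m$ and $D_K\to D$ locally uniformly on
$(-1,1)\times\RR$. The limit satisfies (P1) and (P2). Since $Z_0$ is symmetric,
$\E Z_0^2=4\int_0^1D_K(0,z)\,dz\to Q$.

\emph{A family of tests.} Fix $\tau>0$ and $\kappa\in(\frac12,1)$. Let
$\Psi(u)=\tau\ln(1+e^{u/\tau})$. This is $u^+$ convolved with a logistic density, and $\ln\Psi''$ is
$(1/\tau)$-Lipschitz. For $\zeta>0$, let $\xi$ be uniform on $[-\kappa\zeta,\kappa\zeta]$ and define
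\[
I(a,b)=\min\big\{\Psi(a-\zeta)+\Psi(b+\zeta),\ \Psi(a+\zeta)+\Psi(b-\zeta)\big\},\qquad
H(a,b)=\E\,I(a+\xi,b-\xi).
\]
The first expression is the minimum exactly when $a\ge b$. So, as $a$ increases through $b=u$, the
derivative $I_a$ drops by $\Psi'(u+\zeta)-\Psi'(u-\zeta)$. Averaging over $\xi$ spreads this jump over
a strip. With $u=(a+b)/2$,
\[
H_{ab}=\frac{\Psi'(u+\zeta)-\Psi'(u-\zeta)}{4\kappa\zeta}\,\mathbf 1\big[|a-b|<2\kappa\zeta\big],
\qquad H_{aa}=\E\,\Psi''(a+\xi\mp\zeta)-H_{ab},
\]
where the sign is that of the branch attaining the minimum. Clearly $H_{ab}\ge0$. Inside the strip,
\[
H_{aa}\ge\Psi''(u)\Big(e^{-3\zeta/\tau}-\frac{e^{\zeta/\tau}}{2\kappa}\Big),
\]
which is nonnegative for small $\zeta$ because $\kappa>\frac12$. The function $H$ is symmetric, so
$H_{bb}\ge0$ too. Hence $-H(a-z,b-z)$ is a test for every $z$.

\emph{The differential inequality.} Apply \eqref{eq:chain} to this test with $j=k$. On the left use
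$H(a,a)=\E[\Psi(a-\zeta+|\xi|)+\Psi(a+\zeta-|\xi|)]$. On the right bound the minimum in $I$ by either
one of its two expressions. Fix $c\ne0$, put $\delta=1/K$ and $\zeta=|c|\delta$, and let
$\tilde D_K(k\delta,z)=\E\Psi(Z_k-z)$. For large $K$ we obtain $\mathcal L_K\tilde D_K\ge0$ at all
interior grid points, where
\begin{align*}
\mathcal L_K\psi(x,z)=\E\big[&\psi(x+\delta,z+c\delta+\xi)+\psi(x-\delta,z-c\delta+\xi)\\
&-\psi(x,z+\zeta-|\xi|)-\psi(x,z-\zeta+|\xi|)\big].
\end{align*}
Let $\psi\ge0$ be smooth with compact support in $(-1,1)\times\RR$. We have
$\zeta^2+\E\xi^2-\E(\zeta-|\xi|)^2=\kappa\zeta^2$, so Taylor's theorem gives
\[
\delta^{-2}\mathcal L_K\psi\ \to\ \psi_{xx}+2c\,\psi_{xz}+\kappa c^2\psi_{zz}\qquad\text{uniformly.}
\]
Multiply $\mathcal L_K\tilde D_K\ge0$ by $\psi/\delta$, sum over the grid and integrate over $z$. The
operator $\mathcal L_K$ is self-adjoint, so we can move it onto $\psi$. Let $K\to\infty$, then
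$\tau\to0$, then $\kappa\to\frac12$. As $|\tilde D_K-D_K|\le\tau\ln2$, we get
$\iint D\,(\psi_{xx}+2c\,\psi_{xz}+\frac12c^2\psi_{zz})\ge0$. This is (P3) in the sense of
distributions. The case $c=0$ follows by continuity.

\emph{Smoothing.} Let $D'$ be the convolution of $D$ with a smooth even probability kernel of radius
$\beta$. Then $D'((1-2\beta)x,(1+\beta)z)/(1+\beta)$ is a profile. Property (P3) survives the rescaling
because $c$ ranges over all reals. The drift and spread tend to $m$ and $Q$ as $\beta\to0$.
\end{proof}

For a profile, write $J=D_x$ and $P=-D_z\ge0$. Properties (P1) and (P2) give
\begin{equation}\label{eq:boundary}
J=P=0\ \text{ for } z\ge1,\qquad J(0,0)=m/2,\qquad P(0,0)=1/2 .
\end{equation}

\begin{lemma}\label{lem:line}
If $\lambda=\gamma L$ or $L=\gamma\lambda$, then $J-\lambda P$ is nondecreasing in $x$ along every line
of slope $L$. Consequently, every profile has drift $m\le\gamma$.
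\end{lemma}

\begin{proof}
The derivative along the line is $D_{xx}+(L+\lambda)D_{xz}+L\lambda D_{zz}$. Let $c=(L+\lambda)/2$. Since
$(1+\gamma)^2=8\gamma$, we have $L\lambda=c^2/2$, so the derivative is nonnegative by (P3). Now take the
line from $(0,0)$ to $(1,1)$, with $\lambda=\gamma$. By \eqref{eq:boundary}, $m/2-\gamma/2\le0$.
\end{proof}

For nonnegative functions we also need that a large drift forces a large spread. We prove this in
Appendix~\ref{a:nonneg}.

\begin{lemma}\label{lem:spread}
Every profile satisfies $2m-Q\le\frac85\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Combine Lemmas~\ref{lem:profile}--\ref{lem:spread}. We get $\alpha\le\gamma$ for $\cS$,
$\alpha\le(1+\gamma)/2=2-\sqrt2$ for $\cW$, and $\alpha\le\frac14+\frac25\gamma<0.319$ for $\cN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Theorems~\ref{thm:chain} and~\ref{thm:bound}, it suffices to produce a menu algorithm with $2^{o(n)}$
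expected queries and score $\alpha-o(1)$.

A truthful mechanism for one agent is a menu algorithm, with expected payments as prices. Its welfare
guarantee on $n^{-2}f_0$ gives score at least $\alpha-1/n$.

Now take an efficient no-$\alpha$-regret leader algorithm. Choose $T=\mathrm{poly}(n)$, with $T\ge n$, so
that its $\alpha$-regret is at most $T/n^3$. For $t\ge2$, let $\mathcal A_t$ be the algorithm that feeds it
the input $f$ in every round and outputs the set played in round $t$. For fixed regularizers,
\eqref{eq:menu} holds with price $r_t(p^t)/(t-1)$. After subtracting the price of the zero input these
prices are bounded, so we can average \eqref{eq:menu} over the algorithm's randomness. Thus $\mathcal A_t$
is a menu algorithm with polynomially many expected queries. By the regret bound on the constant sequence
$n^{-2}f_0$, the average score of $\mathcal A_2,\dots,\mathcal A_T$ is at least $\alpha-o(1)$. One of them is
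the required algorithm.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{a:sample}

We use a grid walk in the style of \citet{AK91}, and simulate its steps by a Bernoulli race as in
\citet{DHKN17}. A rarely used brute-force step removes the remaining error, as in \citet{GLMP24}.

\begin{reminder}{Lemma~\ref{lem:sample}}
Given a submodular $f$ with $\|f\|\le N/n$, one can draw $y\in\Omega$ with probability exactly proportional
to $\exp(G_f(y))$ in expected time $\mathrm{poly}(n,N)$.
\end{reminder}

\begin{proof}
Let $w(y)=\exp(G_f(y))$, and let $\nu$ be the target distribution. The walk stays put with probability
$\frac12$. Otherwise it picks one of the $2n$ grid directions. If the neighbor $y'$ exists, it moves there
with probability $w(y')/(w(y)+w(y'))$. This walk is reversible with respect to $\nu$.

\emph{Simulating a step.} One rounding and one query give a coin with heads probability
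$u(y)=\frac12+G_f(y)/(2N)$. Flip it a Poisson$(1)$ number of times and require all heads. This gives a coin
with heads probability $e^{u(y)-1}$. In a \emph{race}, we repeatedly pick $y$ or $y'$ uniformly and flip its
new coin, and the first to show heads wins. A race takes $O(1)$ expected flips, and the odds that $y'$ wins
are $e^{u(y')-u(y)}$. Repeat races until one side leads by $2N$. By the gambler's ruin formula this takes
$O(N^2)$ expected races, and $y'$ prevails with odds $e^{2N(u(y')-u(y))}=w(y')/w(y)$, as required.

\emph{Mixing.} We use the isoperimetric inequality of \citet{LS93}. If a convex body of diameter $d$ is
partitioned into measurable sets $K_1,K_2,K_3$, and $w$ is log-concave, then
\[
\int_{K_3}w\ \ge\ \frac{2\,\mathrm{dist}(K_1,K_2)}d\,\min\Big\{\int_{K_1}w,\int_{K_2}w\Big\}.
\]
By Theorem~\ref{thm:concave}, our $w$ is log-concave on the box and varies by a factor of at most $e$ within
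each cube. For $A\subseteq\Omega$, let $K_3$ shrink to the facets that separate the cubes of $A$ from the
rest. This gives
\[
\sum_{\substack{y\in A,\ y'\notin A\\ \text{adjacent}}}\min\{\nu(y),\nu(y')\}
\ \ge\ \frac{2}{e^2N\sqrt n}\,\min\{\nu(A),1-\nu(A)\}.
\]
The stationary flow between neighbors is at least $\min\{\nu(y),\nu(y')\}/(8n)$. So the conductance $\phi$ is
at least $1/(4e^2Nn^{3/2})$. By \citet{SJ89}, the law $\nu_s$ after $s$ steps from a fixed start satisfies
$|\nu_s(y)/\nu(y)-1|\le(1-\phi^2/2)^s/\min\nu$. Here $\min\nu\ge e^{-2N}N^{-n}$. Let $\delta=N^{-Cn}$ for a
large constant $C$. Then $(1-\delta)\nu_s\le\nu$ pointwise for some $s=\mathrm{poly}(n,N)$.

\emph{Removing the error.} With probability $1-\delta$, output the state of the walk after $s$ steps.
Otherwise query all of $f$, compute $\nu$ and $\nu_s$, and sample from the distribution
$(\nu-(1-\delta)\nu_s)/\delta$. The output has law exactly $\nu$. Each $G_f(y)$ is the integral of a
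piecewise polynomial, so the second branch takes time $N^{O(n)}s$. For large $C$ it adds $O(s)$ to the
expected running time.
\end{proof}

\section{Nonnegative Functions}\label{a:nonneg}

\begin{reminder}{Lemma~\ref{lem:spread}}
Every profile satisfies $2m-Q\le\frac85\gamma$.
\end{reminder}

\begin{proof}
Write $m=\gamma(\frac45+r)$. We must show $Q\ge2\gamma r$. Since $Q\ge0$, we may assume $r>0$. Let
$\beta=\frac45-5\gamma^2>0.65$, and fix $x\in[0,\frac{20}{21}]$. Let $J_1,P_1$ be the values of $J,P$ at
$(x,\frac45x)$, and let $J_0,P_0$ be their values at $(0,\beta x)$. The line from $(x,\frac45x)$ to $(1,1)$
has slope
\[
L=\frac45+\frac1{5(1-x)}\le5 .
\]
We apply Lemma~\ref{lem:line} and \eqref{eq:boundary} along four lines:
\begin{align*}
J_1-\tfrac45\gamma P_1&\ge\gamma r/2 && \text{from $(0,0)$ to $(x,\tfrac45x)$, with slope $\tfrac45$;}\\
J_1-\gamma LP_1&\le0 && \text{from $(x,\tfrac45x)$ to $(1,1)$, with slope $L$;}\\
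J_0-5\gamma P_0&\le J_1-5\gamma P_1 && \text{from $(0,\beta x)$ to $(x,\tfrac45x)$, with slope $5\gamma^2$;}\\
J_0+\gamma P_0&\ge0 && \text{from $(-1,1+\beta x)$ to $(0,\beta x)$, with slope $-1$.}
\end{align*}
The first two give $P_1\ge\frac52r(1-x)$. The last three give $6P_0\ge(5-L)P_1$. Therefore
\[
P(0,\beta x)\ \ge\ \frac{r\,(20-21x)}{12}.
\]
Integrating by parts and using $P\ge0$,
\[
Q=4\int_0^1zP(0,z)\,dz\ \ge\ \frac{\beta^2r}3\int_0^{20/21}x(20-21x)\,dx
=\frac{4000}{3969}\,\beta^2r\ >\ 0.42\,r\ >\ 2\gamma r .\qedhere
\]
\end{proof}

\end{document}
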